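# Sparse Property (G) and Its Relation to Linear Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Ng and Yang, $m$ intersecting closed convex sets in a Banach space are linearly regular with modulus $\tau$ if and only if, at every common point, they have the strong CHIP and their normal cones have property (G) with constant $\tau$. We show that, under the CHIP and a bound on $\tau$, property (G) need only be tested on sums of $k$ normals, at the price of a larger modulus. When distances are combined by their maximum, we identify the best resulting modulus in every Banach space. In a Hilbert space, $1\le\tau<\sqrt k$ gives the modulus $\tau\sqrt{(k-1)/(k-\tau^2)}$ for any number of sets, and both the threshold and the modulus are optimal in infinite dimensions. The number $k$ and the resulting modulus can be taken independent of $m$ exactly when the space has nontrivial type. For infinite collections, the corresponding condition is nontrivial type together with reflexivity.

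**Key words.** CHIP, Helly-type theorem, linear regularity, normal cone, property (G), Rademacher type, strong CHIP

**AMS Subject Classifications.** 90C25, 49J52, 52A35, 46B07

## 1 Introduction

This paper asks how many normals must be examined at a time in order to verify that a collection $\{C_1,\dots,C_m\}$ of closed convex sets is linearly regular. Linear regularity is due to Bauschke and Borwein (see [3]), the strong conical hull intersection property (strong CHIP) to Deutsch, Li and Ward [5], and property (G) to Jameson [9]. Bauschke, Borwein and Li [4] related these notions in Euclidean spaces. Ng and Yang [15, Theorem 4.2] then proved, in every Banach space and with equal constants, that linear regularity amounts to the strong CHIP together with a uniform property (G) of the normal cones.

Later work has treated normality properties [2], infinite systems [13, 17], conditions at points outside the intersection [11], and classes of nonconvex sets [18, 20]. These dual criteria involve normals drawn from all the sets at once. Li, Ng and Pong [13] also derive a related qualification condition from finite subfamilies, under continuity assumptions. Carathéodory's theorem reduces the number of normals to the dimension, but this gives nothing in infinite dimensions.

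We show in Theorem 4.2 that, given the CHIP, it suffices to require property (G) with constant $\tau$ for sums of $k$ normals, as long as a geometric constant $\Gamma_p(k,m,\tau)$ of the space is finite. That constant is then a modulus of linear regularity. The theorem also gives tangential and metric criteria, and the metric one needs no CHIP. It covers all the $p$-norms considered in [15], and $k=m$ gives back the theorem of Ng and Yang. For $p=\infty$ the modulus is the best possible in every Banach space (Theorem 4.3). We do not claim optimality for $p<\infty$.

In a Hilbert space, with $p=\infty$ and $2\le k<m$, the restriction on $\tau\ge1$ and the resulting modulus are
$$\tau<\sqrt{\frac{k(m-1)}{m-k}}\qquad\text{and}\qquad \tau\sqrt{\frac{m(k-1)}{k(m-1)-(m-k)\tau^2}} .$$
At the threshold, linear regularity can fail (Example 4.1). Theorem 4.4 treats infinite collections in reflexive spaces of nontrivial type. For instance, if an intersecting collection in a Hilbert space has all its subcollections of at most $\lceil2\tau^2\rceil$ members linearly regular with modulus $\tau$, then the whole collection has modulus $\sqrt2\,\tau$. Theorem 4.5 determines the Banach spaces in which a principle of this kind holds.

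The closest work in method concerns dimension-free convexity. It includes Maurey's sampling lemma [16], the approximate Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [1], and its Banach space versions by Ivanov [7] and Ivanov and Kadets [8]. These Helly theorems produce a point close to all the sets, and Remark 4.2 explains what they yield for our problem. The Hilbert space bound in Theorem 4.4 has the same algebraic form as Knabe's finite-size bound for spectral gaps [10].

## 2 Definitions and Preliminary Results

Throughout, $X\ne\{0\}$ is a real Banach space, $S^*$ is the unit sphere of $X^*$, and $1\le p,q\le\infty$ satisfy $1/p+1/q=1$. For a nonempty closed convex set $K$, we write $\sigma_K$, $T_K(z)$ and $N_K(z)$ for its support function, tangent cone and normal cone. The polar of a cone $K$ is $K^\circ$, so $N_K(z)=T_K(z)^\circ$. By separation,
$$\operatorname{dist}(x,K)=\sup_{u\in S^*}[u(x)-\sigma_K(u)]_+ . \tag{2.1}$$
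Every $u\in\partial\operatorname{dist}(\cdot,K)(x)$ satisfies
$$\|u\|\le1,\qquad u(x-y)\ge\operatorname{dist}(x,K)\quad\forall y\in K. \tag{2.2}$$
In particular, $\|u\|=1$ if $x\notin K$, and $u\in K^\circ$ if $K$ is a cone.

A *collection* $\{C_i\}_{i\in I}$ always consists of nonempty closed convex sets, and $I=\{1,\dots,m\}$ unless stated otherwise. For an integer $k\ge1$, let $\mathcal J_k$ be the set of nonempty $J\subseteq I$ with $|J|\le k$. Let $\Lambda_k$ be the set of vectors in $\mathbb R^m_+$ with at most $k$ nonzero coordinates. Put
$$C_J=\bigcap_{j\in J}C_j,\qquad C=C_I,\qquad f_p(x)=\big\|(\operatorname{dist}(x,C_i))_{i\in I}\big\|_p,$$
with the convention $\operatorname{dist}(x,\emptyset)=+\infty$.

The collection is *$(\tau,p)$-regular* if $C\neq\emptyset$ and $\operatorname{dist}(\cdot,C)\le\tau f_p$ on $X$. For $p=\infty$ we say *$\tau$-regular*; this is linear regularity with modulus $\tau$. The collection has the *CHIP* at $z\in C$ if $T_C(z)=\bigcap_iT_{C_i}(z)$. It has the *strong CHIP* at $z$ if $N_C(z)=\sum_iN_{C_i}(z)$, which implies the CHIP.

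Closed convex cones $P_1,\dots,P_m\subseteq X^*$ have *property $(G_{\tau,q})$* if
$$\inf\Big\{\big\|(\|v_i\|)_{i\in I}\big\|_q:\ v_i\in P_i,\ \sum_{i\in I}v_i=v\Big\}\le\tau\|v\| \tag{2.3}$$
for every $v\in\sum_{i\in I}P_i$.

We use two results of Ng and Yang.

**Theorem 2.1** ([15, Theorem 4.2]). *Let $C\ne\emptyset$ and $\tau>0$. The following statements are equivalent:*

(i) *At each $z\in C$ the strong CHIP holds and $\{N_{C_i}(z)\}$ has property $(G_{\tau,q})$.*

(ii) *$\operatorname{dist}(x,T_C(z))\le\tau\|(\operatorname{dist}(x,T_{C_i}(z)))_i\|_p$ for all $x\in X$ and $z\in C$.*

(iii) *The collection is $(\tau,p)$-regular.*

**Lemma 2.1** ([15, Lemma 2.2]). *Let $K\subseteq X$ be nonempty, closed and convex. For $x\in X$ and $0<\gamma<1$ there is $z\in K$ with $\operatorname{dist}(x-z,T_K(z))\ge\gamma\operatorname{dist}(x,K)$.*

The next lemma is a standard application of Ekeland's principle.

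**Lemma 2.2.** *Let $0<\Gamma<\infty$. Suppose that $\|v\|\ge1/\Gamma$ whenever $x\notin C$ and $v\in\partial f_p(x)$. Then the collection is $(\Gamma,p)$-regular.*

*Proof.* Let $x\in X$ and $\Gamma'>\Gamma$. Ekeland's principle gives a point $y$ which minimizes $f_p+\|\cdot-y\|/\Gamma'$ and satisfies $f_p(y)+\|x-y\|/\Gamma'\le f_p(x)$. Then $\partial f_p(y)$ has an element of norm at most $1/\Gamma'$. Hence $y\in C$ and $\operatorname{dist}(x,C)\le\Gamma'f_p(x)$. Let $\Gamma'\downarrow\Gamma$. □

For a nonempty set $U\subseteq S^*$, define
$$r(U)=\inf\{\|v\|:v\in\operatorname{co}U\},\qquad r_k(U)=\inf\{r(V):V\subseteq U,\ 1\le|V|\le k\}.$$
For $u\ne0$, let $H_u=\{x:u(x)\le0\}$, so that $\operatorname{dist}(x,H_u)=u(x)_+/\|u\|$.

**Lemma 2.3.** *Let $U\subseteq S^*$ be finite, with $r:=r(U)>0$.*

(a) *For $0<\epsilon<r$ there is a unit vector $h\in X$ with $u(h)\ge r-\epsilon$ for all $u\in U$.*

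(b) *The collection $\{H_u\}_{u\in U}$ is $(1/r)$-regular.*

(c) *For some nonempty $V\subseteq U$, the collection $\{H_u\}_{u\in V}$ is not $\tau$-regular for any $\tau<1/r$.*

*Proof.* For (a), separate $\operatorname{co}U$ from the closed ball of radius $r-\epsilon$ in $X^*$. Both sets are convex and weak* compact.

For (b), note that $x-th$ lies in every $H_u$ when $t=\max_uu(x)_+/(r-\epsilon)$, and let $\epsilon\to0$.

For (c), write an element of $\operatorname{co}U$ of norm $r$ as $v=\sum_{u\in V}w_uu$, with positive weights summing to $1$. Take $h$ as in (a). Since $v(h)\le r$, we have $u(h)\le r+\epsilon/w_u$ for $u\in V$. On the other hand,
$$\operatorname{dist}\Big(h,\bigcap_{u\in V}H_u\Big)\ge\frac{v(h)}r\ge1-\frac\epsilon r.$$
Let $\epsilon\to0$. □

The exact Hilbert space constants come from the following inequality. For $2\le k\le m$, put
$$\beta=\frac{m-k}{m(k-1)}. \tag{2.4}$$

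**Lemma 2.4.** *Let $2\le k\le m$, and let $A$ be a real symmetric $m\times m$ matrix with $\lambda^TA\lambda\ge0$ for all $\lambda\in\Lambda_k$. If $b\in\mathbb R^m_+$ and $A_{ii}\le b_i^2$ for all $i$, then*
$$w^TAw\ge-\beta\,(b\cdot w)^2\qquad\forall w\in\mathbb R^m_+ .$$

*Proof.* By continuity we may suppose that all $b_i>0$. After rescaling the coordinates, we may suppose that all $b_i=1$. For $k\le l\le m$, define $\beta_l$ by
$$1+\beta_l=\frac{k(l-1)}{l(k-1)}.$$
These numbers increase from $\beta_k=0$ to $\beta_m=\beta$. We prove by induction that $\lambda^TA\lambda\ge-\beta_l(\sum_i\lambda_i)^2$ on $\Lambda_l$. For $l=k$ this is the hypothesis.

Assume the inequality for some $l<m$. Let $\mu$ minimize the quadratic form on a face of the standard simplex with $l+1$ vertices, and denote the minimum by $-\nu$. If $\mu\in\Lambda_l$, then $\nu\le\beta_l\le\beta_{l+1}$.

Otherwise $\mu$ is in the relative interior of the face, so $(A\mu)_j=-\nu$ for each $j$ in its support. Choose such a $j$ with $t:=\mu_j\le1/(l+1)\le1/3$. The induction hypothesis for $\mu-te_j$ gives
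$$-\nu+2t\nu+t^2\ge-\beta_l(1-t)^2 .$$
Since $(1-t)^2/(1-2t)$ increases on $[0,1/2)$, it follows that
$$1+\nu\le(1+\beta_l)\frac{(1-t)^2}{1-2t}\le(1+\beta_l)\frac{l^2}{l^2-1}=1+\beta_{l+1}.\qquad\square$$

## 3 Sparse Systems of Linear Functionals

This section defines and estimates the constant used in the main theorem. Let $\tau\ge m^{-1/p}$. This is no real restriction, because $(\tau,p)$-regularity with a smaller $\tau$ forces $C=X$.

**Definition 3.1.** A *$(k,\tau)$-system* consists of $u_1,\dots,u_m\in X^*$ and $a,w\in\mathbb R^m_+$ such that

(S1) $\|u_i\|\le1$, with equality whenever $a_i>0$;

(S2) $\|a\|_p=\|w\|_q=a\cdot w=1$;

(S3) $a\cdot\lambda\le\tau\|\sum_i\lambda_iu_i\|$ for all $\lambda\in\Lambda_k$.

Its *resultant* is $v=\sum_iw_iu_i$. The system is *consistent* if some $h\in X$ satisfies $u_i(h)\ge a_i$ for all $i$; in that case $v\ne0$. We set
$$\Gamma_p(k,m,\tau)=\sup\{1/\|v\|:\ v\text{ is the resultant of a consistent }(k,\tau)\text{-system}\}.$$

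Taking all $u_i$ equal and $a,w$ constant shows that $\Gamma_p(k,m,\tau)\in(0,+\infty]$. The constant is nondecreasing in $\tau$. Note also that (S2) implies $\sum_iw_i\le m^{1/p}$.

**Lemma 3.1.** (a) *If $k\ge\min\{m,\dim X\}$, then $\Gamma_p(k,m,\tau)\le\tau$.*

(b) *For $\tau\ge1$,*
$$\Gamma_\infty(k,m,\tau)=\sup\{1/r(U):\ U\subseteq S^*,\ 1\le|U|\le m,\ r(U)>0,\ r_k(U)\ge1/\tau\}.$$

*Proof.* (a) Given a consistent system, maximize $a\cdot\lambda$ subject to $\lambda\ge0$ and $\sum_i\lambda_iu_i=v$. This linear program has the feasible point $w$ and is bounded above by $v(h)$. A basic optimal solution $\lambda$ lies in $\Lambda_k$, so $1\le a\cdot\lambda\le\tau\|v\|$.

(b) Given a consistent system with $p=\infty$, let $U=\{u_i:a_i=1\}$. Then $U\subseteq S^*$ by (S1), $v\in\operatorname{co}U$ by (S2), and $r_k(U)\ge1/\tau$ by (S3). Consistency gives $r(U)>0$.

Conversely, given $U$, list its elements as $u_1,\dots,u_m$, with repetitions if needed. Take all $a_i=1$, and choose convex weights $w$ with $\|\sum_iw_iu_i\|=r(U)$. This system is consistent by Lemma 2.3(a). □

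### 3.1 Hilbert Space Case

**Theorem 3.1.** *Let $X$ be a Hilbert space and $2\le k\le m$. The resultant of every $(k,\tau)$-system, consistent or not, satisfies*
$$\|v\|^2\ge(1+\beta)\tau^{-2}-\beta m^{2/p}. \tag{3.1}$$
*If $\dim X\ge m$ and $\tau\ge1$, then*
$$\Gamma_\infty(k,m,\tau)=[(1+\beta)\tau^{-2}-\beta]_+^{-1/2}, \tag{3.2}$$
*where $0^{-1/2}=+\infty$.*

*Proof.* Let $A_{ij}=\tau^2\langle u_i,u_j\rangle-a_ia_j$. By (S3), $\lambda^TA\lambda\ge0$ on $\Lambda_k$, and $a_i\le\tau$. Put $b_i=(\tau^2-a_i^2)^{1/2}$, so that $A_{ii}\le b_i^2$. The triangle inequality for the vectors $w_i(a_i,b_i)\in\mathbb R^2$ gives
$$1+(b\cdot w)^2\le\tau^2\Big(\sum_iw_i\Big)^2\le\tau^2m^{2/p}.$$
By Lemma 2.4,
$$\tau^2\|v\|^2-1=w^TAw\ge-\beta(\tau^2m^{2/p}-1).$$
This is (3.1), and it gives the inequality "$\le$" in (3.2).

For the reverse inequality, let $-1/(m-1)<c\le1$. There are unit vectors $u_1,\dots,u_m$ with $\langle u_i,u_j\rangle=c$ for $i\ne j$. They satisfy
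$$\Big\|\sum_i\lambda_iu_i\Big\|^2=c\Big(\sum_i\lambda_i\Big)^2+(1-c)\sum_i\lambda_i^2.$$
Hence $U=\{u_1,\dots,u_m\}$ has
$$r_k(U)^2=c+\frac{1-c}k,\qquad r(U)^2=c+\frac{1-c}m=(1+\beta)r_k(U)^2-\beta .$$
As $c$ varies, $r_k(U)^2$ takes every value in $(\beta/(1+\beta),1]$. Lemma 3.1(b) therefore proves (3.2) when its right side is finite. The other case follows by monotonicity in $\tau$. □

### 3.2 Banach Space Case

A Banach space has *type $s\in(1,2]$ with constant $T$* if
$$\Big(\mathbb E\Big\|\sum_j\varepsilon_jy_j\Big\|^s\Big)^{1/s}\le T\Big(\sum_j\|y_j\|^s\Big)^{1/s}$$
for all finite sequences $(y_j)$, where the $\varepsilon_j$ are independent uniform signs. It has *nontrivial type* if it has some type $s>1$.

We need two classical facts [6, 14]. First, $X$ has nontrivial type if and only if $X^*$ does. Second, if $X^*$ does not, then for all $N$ and $\epsilon>0$ there is a linear map $L:\ell_1^N\to X^*$ with
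$$\|y\|_1\le\|Ly\|\le(1+\epsilon)\|y\|_1. \tag{3.3}$$

The next estimate uses Maurey's sampling argument [16].

**Theorem 3.2.** *Let $X^*$ have type $s$ with constant $T$. The resultant of every $(k,\tau)$-system, consistent or not, satisfies*
$$\|v\|\ge\tau^{-1}-2Tm^{1/p}k^{1/s-1}. \tag{3.4}$$

*Proof.* Let $W=\sum_iw_i$. Draw indices $i_1,\dots,i_k$ independently, with probabilities $w_i/W$, and put $\lambda=(W/k)\sum_je_{i_j}$. Then $\lambda\in\Lambda_k$ and $\mathbb E\lambda=w$. By symmetrization,
$$\mathbb E\Big\|\sum_i\lambda_iu_i-v\Big\|\le\frac{2W}k\,\mathbb E\Big\|\sum_j\varepsilon_ju_{i_j}\Big\|\le2TWk^{1/s-1}.$$
Taking expectations in (S3) gives $1\le\tau(\|v\|+2TWk^{1/s-1})$. Finally, $W\le m^{1/p}$. □

## 4 Linear Regularity and the Sparse Property (G)

**Definition 4.1.** Closed convex cones $\{P_i\}_{i\in I}$ in $X^*$ have the *sparse property $(G^k_{\tau,q})$* if (2.3) holds for every $J\in\mathcal J_k$ and every $v\in\sum_{j\in J}P_j$.

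Thus only sums of $k$ elements are tested, while the decomposition in (2.3) may still use all the cones. Property $(G_{\tau,q})$ implies $(G^k_{\tau,q})$ for every $k$, and the two coincide when $k\ge m$.

**Lemma 4.1.** *Let $C\neq\emptyset$, $\tau\ge m^{-1/p}$ and $\Gamma:=\Gamma_p(k,m,\tau)<\infty$. Suppose that*
$$\sum_i\lambda_i\operatorname{dist}(x,C_i)\le\tau f_p(x)\Big\|\sum_i\lambda_iu_i\Big\| \tag{4.1}$$
*for all $x\notin C$, $u_i\in\partial\operatorname{dist}(\cdot,C_i)(x)$ and $\lambda\in\Lambda_k$. Then the collection is $(\Gamma,p)$-regular.*

*Proof.* Let $x\notin C$ and $v\in\partial f_p(x)$, and put $a_i=\operatorname{dist}(x,C_i)/f_p(x)$. The function $f_p$ is the composition of the continuous convex distance functions with the nondecreasing convex function $t\mapsto\|t_+\|_p$. By the convex chain rule (see [19, Section 2.8]), $v=\sum_iw_iu_i$, where
$$u_i\in\partial\operatorname{dist}(\cdot,C_i)(x),\qquad w\in\mathbb R^m_+,\qquad\|w\|_q=a\cdot w=1.$$
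Thus (S2) holds. Condition (S1) follows from (2.2), and (S3) from (4.1).

For any $z\in C$, (2.2) shows that $h=(x-z)/f_p(x)$ satisfies $u_i(h)\ge a_i$. The system is therefore consistent, and $\|v\|\ge1/\Gamma$. Apply Lemma 2.2. □

We first treat cones.

**Theorem 4.1.** *Let $K_1,\dots,K_m$ be closed convex cones in $X$, let $\tau\ge m^{-1/p}$, and suppose that $\Gamma:=\Gamma_p(k,m,\tau)<\infty$. If $\{K_i^\circ\}$ has property $(G^k_{\tau,q})$, then $\{K_i\}$ is $(\Gamma,p)$-regular. Consequently $(\bigcap_iK_i)^\circ=\sum_iK_i^\circ$, and $\{K_i^\circ\}$ has property $(G_{\Gamma,q})$.*

*Proof.* Form $f_p$ from the cones $K_i$. If $v=\sum_iv_i$ with $v_i\in K_i^\circ$, then
$$v(x)\le\sum_i\|v_i\|\operatorname{dist}(x,K_i)\le\big\|(\|v_i\|)_i\big\|_q\,f_p(x).$$
Hence the hypothesis gives
$$v(x)\le\tau\|v\|f_p(x)\qquad\forall x\in X,\ J\in\mathcal J_k,\ v\in\sum_{j\in J}K_j^\circ. \tag{4.2}$$
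By (2.2), each $u_i\in\partial\operatorname{dist}(\cdot,K_i)(x)$ lies in $K_i^\circ$ and satisfies $u_i(x)\ge\operatorname{dist}(x,K_i)$. Thus (4.2) with $v=\sum_i\lambda_iu_i$ gives (4.1), and Lemma 4.1 applies. The last assertion follows from Theorem 2.1 at $z=0$. □

We now come to the main result.

**Theorem 4.2.** *Let $C_1,\dots,C_m$ be closed convex sets in a Banach space $X$, with $C\ne\emptyset$. Let $k\ge1$ and $\tau\ge m^{-1/p}$, and put $\Gamma=\Gamma_p(k,m,\tau)$. Consider the following statements.*

(i) *At each $z\in C$ the CHIP holds and $\{N_{C_i}(z)\}$ has property $(G^k_{\tau,q})$.*

(ii) *At each $z\in C$ the CHIP holds and*
$$\operatorname{dist}\Big(x,\bigcap_{j\in J}T_{C_j}(z)\Big)\le\tau\big\|(\operatorname{dist}(x,T_{C_i}(z)))_{i\in I}\big\|_p\qquad\forall x\in X,\ J\in\mathcal J_k .$$

(iii) *$\operatorname{dist}(x,C_J)\le\tau f_p(x)$ for all $x\in X$ and $J\in\mathcal J_k$.*

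*If the collection is $(\tau,p)$-regular, then all three hold. Conversely, suppose that $\Gamma<\infty$ and that one of them holds. Then the collection is $(\Gamma,p)$-regular. Moreover, at each $z\in C$ the strong CHIP holds and $\{N_{C_i}(z)\}$ has property $(G_{\Gamma,q})$.*

*The following bounds hold, provided in* (b) *and* (c) *that the bracket is positive:*

(a) *$\Gamma\le\tau$ if $k\ge\min\{m,\dim X\}$;*

(b) *$\Gamma\le[(1+\beta)\tau^{-2}-\beta m^{2/p}]^{-1/2}$ if $X$ is a Hilbert space and $2\le k\le m$, with $\beta$ as in (2.4);*

(c) *$\Gamma\le[\tau^{-1}-2Tm^{1/p}k^{1/s-1}]^{-1}$ if $X^*$ has type $s$ with constant $T$.*

*Proof.* If the collection is $(\tau,p)$-regular, then (i)–(iii) follow from Theorem 2.1 and the inclusions $C\subseteq C_J$ and $T_C(z)\subseteq\bigcap_{j\in J}T_{C_j}(z)$.

Now let $\Gamma<\infty$ and assume (iii). Take $x$, $u_i$ and $\lambda\neq0$ as in Lemma 4.1, and let $J$ be the support of $\lambda$. For $y\in C_J$, (2.2) gives
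$$\sum_i\lambda_i\operatorname{dist}(x,C_i)\le\sum_i\lambda_iu_i(x-y)\le\Big\|\sum_i\lambda_iu_i\Big\|\,\|x-y\|.$$
Taking the infimum over $y$ and using (iii), we obtain (4.1). So the collection is $(\Gamma,p)$-regular.

Assume instead (i) or (ii), and fix $z\in C$. The collection $\{T_{C_i}(z)\}$ is $(\Gamma,p)$-regular. Under (i) this follows from Theorem 4.1, and under (ii) from the preceding paragraph applied to the tangent cones. By the CHIP, statement (ii) of Theorem 2.1 holds with constant $\Gamma$. Hence $\{C_i\}$ is $(\Gamma,p)$-regular.

In each case, Theorem 2.1 gives the assertions about normal cones. The bounds (a)–(c) come from Lemma 3.1(a), Theorem 3.1 and Theorem 3.2. □

**Remark 4.1.** For $k=m$, bound (a) recovers the characterization of Ng and Yang with the same constant, for every $p$. That the CHIP can replace the strong CHIP when the full property (G) is available goes back to Jameson's duality [9]; see also [2, 4]. The new content is the range $k<\min\{m,\dim X\}$.

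From now on, $p=\infty$, $q=1$ and $\tau\ge1$. Our examples will satisfy the condition

$(P_{k,\tau})$ every subcollection with at most $k$ members is $\tau$-regular.

This condition implies (iii). If the whole collection has the CHIP at each point of $C$, it also implies (i) and (ii), by Theorem 2.1 applied to the subcollections.

**Theorem 4.3.** *In every Banach space, the modulus $\Gamma_\infty(k,m,\tau)$ in Theorem 4.2 is optimal. More precisely, if $0<\Gamma'<\Gamma_\infty(k,m,\tau)\le+\infty$, then some collection of $m$ closed half-spaces containing $0$ satisfies* (i), (ii), (iii) *and $(P_{k,\tau})$, but is not $\Gamma'$-regular.*

*Proof.* By Lemma 3.1(b), there is $U\subseteq S^*$ with $|U|\le m$, $r_k(U)\ge1/\tau$ and $0<r(U)<1/\Gamma'$. Take $V\subseteq U$ as in Lemma 2.3(c), and repeat members of $\{H_u\}_{u\in V}$ to obtain $m$ sets. This collection is not $\Gamma'$-regular.

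By Lemma 2.3(b), it satisfies $(P_{k,\tau})$ and is $(1/r(U))$-regular. The latter fact gives the CHIP, so (i)–(iii) hold. □

Combining Theorems 3.1, 4.2 and 4.3 gives the explicit Hilbert space result.

**Corollary 4.1.** *Let $X$ be a Hilbert space, $C\neq\emptyset$, $2\le k<m$ and*
$$1\le\tau<\tau_0:=\sqrt{\frac{k(m-1)}{m-k}}.$$
*Each of* (i)–(iii) *implies linear regularity with modulus*
$$\tau\sqrt{\frac{m(k-1)}{k(m-1)-(m-k)\tau^2}}.$$
*This modulus is optimal if $\dim X\ge m$.*

**Remark 4.2.** In Euclidean space, condition (iii) can also be handled by the approximate Helly theorem [1, Theorem 5.1]. Applied inside the ball of radius $\tau f_\infty(x)$ about $x$, that theorem gives a point of the ball at which $f_\infty\le(\tau/\tau_0)f_\infty(x)$. Iteration yields the same threshold $\tau_0$, but the larger modulus $\tau/(1-\tau/\tau_0)$. The theorem of [7] can be iterated similarly for finite collections in spaces of nontrivial type. Lemmas 2.4 and 4.1 remove the loss in this iteration.

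At $\tau=\tau_0$, linear regularity itself can fail. The function $\varphi$ below is a smooth version of a familiar convex inequality which has a Slater point but no global error bound (cf. [12]).

**Example 4.1.** Let $2\le k<m$. Choose unit vectors $u_1,\dots,u_m\in\mathbb R^{m-1}$ with mutual inner products $c=-1/(m-1)$, so that $\sum_iu_i=0$. In Euclidean $\mathbb R^{m-1}\times\mathbb R^2$, put
$$C_i=\{(y,\xi):\langle u_i,y\rangle+\varphi(\xi)\le0\},\qquad\varphi(\xi)=\xi_1+\sqrt{1+\xi_1^2+\xi_2^2}-1 .$$
The point $(0,(-1,0))$ is interior to every $C_i$. Hence every subcollection has the strong CHIP at each point of its intersection.

At a point $(y,\xi)$, the unit normals of the active constraints are $n_i=(u_i,g)/\sqrt{1+\|g\|^2}$, where $g=\nabla\varphi(\xi)$. Their mutual inner products are at least $c$. For $\lambda\in\Lambda_k$ supported on the active indices, it follows that
$$\Big\|\sum_i\lambda_in_i\Big\|^2\ge\Big(c+\frac{1-c}k\Big)\Big(\sum_i\lambda_i\Big)^2=\tau_0^{-2}\Big(\sum_i\lambda_i\Big)^2 .$$
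Theorem 2.1 gives $(P_{k,\tau_0})$, so (i)–(iii) hold with $\tau=\tau_0$.

Now take $z=(0,\xi)$ with $\xi=(-t^2/2,t)$. All constraints are active, and $g=(1,t)/(1+t^2/2)$. The vector $(0,g)$ lies in $N_C(z)$, and its norm tends to $0$ as $t\to\infty$. Every decomposition $(0,g)=\sum_i\lambda_i(u_i,g)$ with $\lambda\ge0$ has $\sum_i\lambda_i=1$, so the norms of its terms sum to at least $1$. By Theorem 2.1, the collection is not linearly regular.

In the rest of the paper, $I$ is an arbitrary nonempty set and $f:=f_\infty=\sup_i\operatorname{dist}(\cdot,C_i)$. Decompositions in (2.3) are required to have finitely many nonzero terms. Statements (i)–(iii) of Theorem 4.2 then keep their meaning.

**Theorem 4.4.** *Suppose that $f$ is finite at some point, that $\tau\ge1$, and that one of the following holds:*

(A) *$X$ is a Hilbert space, $\tau<\sqrt k$, and $\tau':=\tau\sqrt{(k-1)/(k-\tau^2)}$;*

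(B) *$X$ is reflexive, $X^*$ has type $s$ with constant $T$, $2T\tau<k^{1-1/s}$, and $\tau':=\tau/(1-2T\tau k^{1/s-1})$.*

*If* (iii) *holds, then $C\ne\emptyset$ and the collection is $\tau'$-regular. The collection is also $\tau'$-regular if $C\ne\emptyset$ and* (i) *or* (ii) *holds.*

*Proof.* For small $\epsilon>0$, put $\theta=(1-\epsilon)/\tau$ and
$$\rho=\sqrt{\frac{k\theta^2-1}{k-1}}\ \text{ in case (A)},\qquad\rho=\theta-2Tk^{1/s-1}\ \text{ in case (B)}.$$
Then $\rho>0$, and $\rho\to1/\tau'$ as $\epsilon\to0$. For every nonempty $U\subseteq S^*$,
$$r_k(U)\ge\theta\ \Longrightarrow\ r(U)\ge\rho. \tag{4.3}$$
Indeed, each element of $\operatorname{co}U$ is then the resultant of a $(k,1/\theta)$-system with at least $k$ terms and all $a_i=1$. So (4.3) follows from (3.4), or from (3.1) together with $\beta\le1/(k-1)$ and $\theta\le1$.

Assume (iii). The function $f$ is finite and $1$-Lipschitz. Fix $x$ with $\alpha:=f(x)>0$, and let
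$$U=\{u\in S^*:\ u(x)-\sigma_{C_i}(u)\ge(1-\epsilon)\alpha\text{ for some }i\in I\}.$$
This set is nonempty by (2.1). Let $v$ be a convex combination of at most $k$ elements of $U$, and let $J\in\mathcal J_k$ contain a corresponding index for each. Then $v(x-y)\ge(1-\epsilon)\alpha$ for all $y\in C_J$, so
$$(1-\epsilon)\alpha\le\|v\|\operatorname{dist}(x,C_J)\le\tau\alpha\|v\|. \tag{4.4}$$
Thus $r_k(U)\ge\theta$, and $r(U)\ge\rho$ by (4.3). By separation and reflexivity, there is a unit vector $h\in X$ with $u(h)\ge\rho$ for all $u\in U$.

Put $t=\epsilon\alpha/(1+\rho)$ and $x'=x-th$. For $i\in I$ and $u\in S^*$,
$$u(x')-\sigma_{C_i}(u)\le\begin{cases}\alpha-t\rho,&u\in U,\\(1-\epsilon)\alpha+t=\alpha-t\rho,&u\notin U.\end{cases}$$
By (2.1),
$$f(x')\le f(x)-\rho\|x-x'\|=\Big(1-\frac{\epsilon\rho}{1+\rho}\Big)f(x).$$
Repeat this step, stopping if $f$ vanishes. The steps have total length at most $f(x)/\rho$, and the values of $f$ decrease geometrically. By completeness, the iterates converge to a point of $C$ within distance $f(x)/\rho$ of $x$. Letting $\epsilon\to0$ proves the first assertion.

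Now let $C\ne\emptyset$ and $z\in C$. Under (ii), the first assertion shows that the cones $K_i=T_{C_i}(z)$ form a $\tau'$-regular collection. Under (i), run the same argument for these cones. Condition (iii) was used only in (4.4). The functional $v$ there now belongs to $\sum_{j\in J}K_j^\circ$, and the proof of (4.2) applies without change. It supplies the substitute
$$(1-\epsilon)\alpha\le v(x)\le\tau\alpha\|v\|.$$
So the tangent cones are $\tau'$-regular in both cases.

Finally, given $x\in X$ and $0<\gamma<1$, choose $z\in C$ by Lemma 2.1. The CHIP and the inclusions $C_i-z\subseteq T_{C_i}(z)$ give
$$\gamma\operatorname{dist}(x,C)\le\operatorname{dist}(x-z,T_C(z))\le\tau'\sup_i\operatorname{dist}(x-z,T_{C_i}(z))\le\tau'f(x).$$
Let $\gamma\to1$. □

**Remark 4.3.** It follows that an arbitrary intersecting collection in a Hilbert space is linearly regular if and only if (iii) holds for some $k$ and some $\tau\in[1,\sqrt k)$. In infinite dimensions the modulus in (A) is optimal, as one sees by letting $m\to\infty$ in Corollary 4.1.

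For $2\le r<\infty$, the half-spaces $\{x:x_i\le0\}$, $i\in\mathbb N$, in $\ell_r$ satisfy $(P_{k,k^{1/r}})$ but are not linearly regular. Hence the threshold $\sqrt k$ in (A) is exact. Since $\ell_r^*$ has type $s=r/(r-1)$, the exponent $1-1/s$ in (B) cannot be increased in general.

The last theorem shows that the assumptions on the space are needed.

**Theorem 4.5.** *For a Banach space $X$, the following statements are equivalent:*

(1) *$X$ has nontrivial type.*

(2) *For all $\tau\ge1$ and $\gamma>1$ there is $k$ such that every finite collection with $C\ne\emptyset$ satisfying one of* (i)–(iii) *is $\gamma\tau$-regular.*

(3) *There are $\tau>1$, $k\ge1$ and $M>0$ such that every finite collection with $C\neq\emptyset$ satisfying $(P_{k,\tau})$ is $M$-regular.*

*If the word "finite" is omitted from* (2) *and* (3)*, then each of them holds if and only if $X$ is reflexive and has nontrivial type.*

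*Proof.* The implication (1)⇒(2) follows from Theorem 4.2(c), or from Theorem 4.4(B) for arbitrary collections in a reflexive space. In both settings, (2)⇒(3) because $(P_{k,\tau})$ implies (iii). For the converses, fix $\tau>1$ and $k$.

Suppose first that $X$ does not have nontrivial type. We adapt the standard simplex example in $\ell_1$ (cf. [8]). Choose $N>k$ and $\epsilon>0$ with $(1-k/N)/(1+\epsilon)\ge1/\tau$, and take $L$ as in (3.3). For $0<\theta<1$, put
$$y_i=e_i-\frac\theta N\sum_{j=1}^Ne_j,\qquad U=\Big\{\frac{Ly_i}{\|Ly_i\|}:1\le i\le N\Big\}.$$
We have $\|y_i\|_1\le1+\theta$. A convex combination of at most $k$ of the $y_i$ has norm at least
$$1+\theta-\frac{2\theta k}N\ge(1+\theta)\Big(1-\frac kN\Big).$$
Hence $r_k(U)\ge1/\tau$. Every convex combination of the $y_i$ has coordinate sum $1-\theta$, so $r(U)>0$. Also,
$$r(U)\le\frac{\|\sum_iLy_i\|}{\sum_i\|Ly_i\|}\le\frac{(1+\epsilon)(1-\theta)}{1-k/N}\le\tau(1-\theta).$$
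Lemma 2.3 gives a finite collection of half-spaces containing $0$ which satisfies $(P_{k,\tau})$ and has no modulus below $1/(\tau(1-\theta))$. Letting $\theta\to1$ shows that (3) fails.

Suppose next that $X$ is not reflexive. Take $\theta\in(1/\tau,1)$. By Riesz's lemma, there is $F\in X^{**}$ with $\|F\|=1$ and $\operatorname{dist}(F,X)>\theta$. For a finite-dimensional subspace $E\subseteq X$, the norm of $F$ on $E^\perp$ equals $\operatorname{dist}(F,E)>\theta$. Thus
$$\text{for each such }E\text{ there is }u\in S^*\cap E^\perp\text{ with }F(u)\ge\theta. \tag{4.5}$$
Choose a unit vector $x_0\in X$ and $u_0\in S^*$ with $u_0(x_0)=1$. For $\delta>0$ so small that $(\theta-\delta)/(1+\delta)\ge1/\tau$, consider the collection
$$\{H_{u+\delta u_0}:\ u\in S^*,\ u(x_0)=0,\ F(u)\ge\theta\}.$$
Its intersection $C$ contains $0$. On each normalized defining functional, $F$ takes a value of at least $1/\tau$. By Lemma 2.3(b), every finite subcollection is $\tau$-regular.

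We have $f(x_0)\le\delta/(1-\delta)$. If $y\in C$, then (4.5) with $E=\operatorname{span}\{x_0,y\}$ gives $u_0(y)\le0$. Hence $\operatorname{dist}(x_0,C)\ge1$, and every modulus of the collection is at least $(1-\delta)/\delta$. Letting $\delta\to0$ shows that (3) fails for arbitrary collections. □

## References

[1] K. Adiprasito, I. Bárány, N. H. Mustafa and T. Terpai, Theorems of Carathéodory, Helly, and Tverberg without dimension, *Discrete Comput. Geom.*, 64 (2020), 233–258. Theorem numbers refer to arXiv:1806.08725.

[2] A. Bakan, F. Deutsch and W. Li, Strong CHIP, normality, and linear regularity of convex sets, *Trans. Amer. Math. Soc.*, 357 (2005), 3831–3863.

[3] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.*, 38 (1996), 367–426.

[4] H. H. Bauschke, J. M. Borwein and W. Li, Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization, *Math. Program.*, 86 (1999), 135–160.

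[5] F. Deutsch, W. Li and J. D. Ward, A dual approach to constrained interpolation from a convex subset of Hilbert space, *J. Approx. Theory*, 90 (1997), 385–414.

[6] D. P. Giesy, On a convexity condition in normed linear spaces, *Trans. Amer. Math. Soc.*, 125 (1966), 114–146.

[7] G. Ivanov, On Banach spaces with the Helly approximation property, arXiv:2603.22743.

[8] G. Ivanov and V. Kadets, Optimality of no-dimensional bounds in Banach spaces, arXiv:2607.04093.

[9] G. J. O. Jameson, The duality of pairs of wedges, *Proc. London Math. Soc.*, 24 (1972), 531–547.

[10] S. Knabe, Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets, *J. Stat. Phys.*, 52 (1988), 627–638.

[11] A. Y. Kruger, D. R. Luke and N. H. Thao, About subtransversality of collections of sets, *Set-Valued Var. Anal.*, 25 (2017), 701–729.

[12] A. S. Lewis and J.-S. Pang, Error bounds for convex inequality systems, in *Generalized Convexity, Generalized Monotonicity: Recent Results*, Kluwer, Dordrecht, 1998.

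[13] C. Li, K. F. Ng and T. K. Pong, The SECQ, linear regularity, and the strong CHIP for an infinite system of closed convex sets in normed linear spaces, *SIAM J. Optim.*, 18 (2007), 643–665.

[14] B. Maurey and G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, *Studia Math.*, 58 (1976), 45–90.

[15] K. F. Ng and W. H. Yang, Regularities and their relations to error bounds, *Math. Program.*, 99 (2004), 521–538.

[16] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle* 1980–1981, École Polytechnique, Exposé V.

[17] Z. Wei and Q. He, Normal property, Jameson property, CHIP and linear regularity for an infinite system of convex sets in Banach spaces, arXiv:1308.2520.

[18] Z. Wei, M. Théra and J.-C. Yao, Subtransversality and strong CHIP of closed sets in Asplund spaces, arXiv:2309.03408.

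[19] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.

[20] X. Y. Zheng and K. F. Ng, Linear regularity for a collection of subsmooth sets in Banach spaces, *SIAM J. Optim.*, 19 (2008), 62–76.
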